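# On the Exact Depth at Which Ring-GNN Identifies Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring-GNN adds matrix multiplication to the second-order Invariant Graph Network so that it can tell regular graphs apart. We determine how many layers this takes. Let $L=\log_{d-1}n$. If $2^{T+1}\le(1-\varepsilon)L$, then all $T$-layer Ring-GNNs together, of any width, extract only polylogarithmically many bits from a random $d$-regular graph on $n$ nodes. If $2^{T+1}\ge(1+\varepsilon)L$ and $d$ is at most a small power of $n$, they identify it up to isomorphism. A single layer therefore separates almost total failure from universal approximation on almost all regular graphs. We also show that the power graphs which motivated Ring-GNN cannot solve the Circular Skip Link task: at prime orders, their asymptotic accuracy is at most $6/\pi^2$.

## 1 Introduction

Chen, Villar, Chen and Bruna [1] showed that what a class of Graph Neural Networks (GNNs) can approximate is governed by which graphs it distinguishes. They proved that the second-order Invariant Graph Network (2-IGN) gives the same output on all regular graphs of a given size and degree. As a remedy they proposed Ring-GNN, whose layers can multiply matrices and hence form the power graphs $\min(A^{2^j},1)$. They tested it on the Circular Skip Link (CSL) graphs.

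We ask how far this remedy goes at each depth. For a fixed degree, a theorem of Bollobás [2] and a locality argument show that the depth needed on a typical regular graph has order $\log\log n$. Neither argument finds the transition. Bollobás's statistic uses one layer too many, and the network can fail even when its receptive fields determine the whole graph.

We locate the transition exactly, for degrees up to a small power of $n$. Unless $L$ is close to a power of two, the least sufficient depth is $\lceil\log_2L\rceil-1$.

Our contributions are as follows:

- Below this depth, the failure of 2-IGN persists in a quantitative form. A typical regular graph is confused with a $2^{-\mathrm{polylog}\,n}$ fraction of all regular graphs of its degree, whatever the width and the activation.
- At this depth, Ring-GNN identifies almost every regular graph. The proof gives a new canonical labeling, by counts of walks to short cycles.
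- GNNs that only propagate along power graphs misclassify a constant fraction of the CSL graphs, however many layers and power graphs they use.

## 2 Related Work

**Identifying random regular graphs.** For fixed $d$, Bollobás [2] proved that the sizes of the spheres of radius up to $(1/2+\varepsilon)L$ distinguish all nodes. Mossel and Sun [3] showed that $(1/2+o(1))L$ is the radius at which neighborhoods determine the graph. Isaev et al. [4] obtain a canonical labeling for growing $d$ by running color refinement from triangle counts. Bollobás's method also gives upper bounds for distance-based and subgraph GNNs when $d=O(\sqrt{\log n})$ [5, 6]. Our upper bound borrows his level-by-level exposure and, like [4], starts from short cycles. Walk counts have been used to canonize random circulants [7].

**Depth lower bounds.** In the worst case the 3-WL test needs $\Theta(n)$ rounds [8, 9]. We know of no earlier sharp threshold on random regular graphs, either for 3-WL or for GNNs with matrix multiplication. Our lower bound combines the description of WL by counts of small graphs [10] with the idea of Shelah and Spencer [11] that dense extensions cannot be iterated in a sparse random graph. The new ingredient is an exact account of the subgraphs that each layer can count.

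**CSL graphs.** The task is due to Murphy et al. [12]. Studying these graphs through planar lattices goes back to Wong and Coppersmith [13].

## 3 Ring-GNN and Its Atoms

**Notations.** Graphs are simple and have node set $[n]$. We write $A$ for the adjacency matrix, $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $\sigma$ for the ReLU. Let $\mathcal R$ be the set of $d$-regular graphs, where $d\ge3$ and $dn$ is even, and put
$$q=d-1,\qquad L=\log n/\log q .$$
"Almost all" means a $1-o(1)$ fraction as $n\to\infty$. The degree and the depth may depend on $n$. A connected graph with $v$ nodes and $e$ edges has *cycle rank* $e-v+1$.

A $T$-layer Ring-GNN [1] sets $A^{(0)}=A$ and
$$A^{(t)}=k_1\,\sigma\big(\mathcal L_1A^{(t-1)}\big)+k_2\,\sigma\big((\mathcal L_2A^{(t-1)})\cdot(\mathcal L_3A^{(t-1)})\big).$$
The parameters depend on $t$. Each $A^{(t)}$ has any number of $n\times n$ channels, and the product is taken channel by channel.

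The $\mathcal L_i$ are equivariant affine maps. Each output channel is a linear combination of $I$, $J$ and the following matrices, for each input channel $X$:

- $X$ and $X^\top$;
- $\mathrm{diag}(f)$, $f\mathbf 1^\top$ and $\mathbf 1f^\top$, where $f$ is $X\mathbf 1$, $X^\top\mathbf 1$ or the diagonal of $X$;
- $I$ or $J$ multiplied by $\mathrm{tr}X$ or $\mathbf 1^\top X\mathbf 1$.

The output is a linear combination of the entry sums and traces of the channels of $\sigma(A^{(T)})$. Let $\mathcal C_T$ be the class of all these functions.

**Definition 1.** An **atom** of a class $\mathcal C$ is a maximal set of graphs on which every function in $\mathcal C$ is constant. These are the atoms of the sigma-algebra that [1] associates with $\mathcal C$.

**Definition 2.** The class $\mathcal C$ **identifies** $G$ if the atom of $G$, among all graphs on $[n]$, is its isomorphism class.

## 4 The Depth Threshold

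### 4.1 Below the threshold

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $T\ge1$ and $2^{T+1}\le(1-\varepsilon)L$, then almost all graphs in $\mathcal R$ lie in a union of at most $n^{L^C}$ atoms of $\mathcal C_T$. This remains true if arbitrary entrywise functions of the channels are inserted anywhere in the network.*

The networks thus extract at most $L^C\log_2n$ bits, while the isomorphism class carries $\Theta(dn\log n)$ bits. A hidden entry can depend on nodes at distance nearly $2^{T+1}$, which can be almost twice the radius that determines the graph [3]. So the theorem does not follow from locality. The proof is in Appendix A.

### 4.2 Above the threshold

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $L_0$ with the following property. If $L\ge L_0$ and $2^{T+1}\ge(1+\varepsilon)L$, then $\mathcal C_T$ identifies almost all graphs in $\mathcal R$. Networks of polynomial width suffice.*

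The condition $L\ge L_0$ says that $d-1\le n^{1/L_0}$. The network computes the following labeling, in which $Z_\ell$ is the set of nodes on cycles of length $\ell$.

**Theorem 3.** *For every $\eta\in(0,1/200]$ there is $L_0$ such that, if $L\ge L_0$, almost all graphs in $\mathcal R$ have the following property. For all nodes $u\ne v$ there are integers $\ell\le\eta L/100$ and $j\in[L,(1+5\eta)L]$ with*
$$(A^j\mathbf 1_{Z_\ell})(u)\ne(A^j\mathbf 1_{Z_\ell})(v).$$

Both results are proved in Appendix B.

### 4.3 Consequences

The following corollaries are proved in Appendix C.

**Corollary 1.** *Under the hypotheses of Theorem 2, every invariant function agrees, on almost all of $\mathcal R$, with an MLP applied to finitely many members of $\mathcal C_T$. Under those of Theorem 1, there is an invariant $\pm1$-valued function that no such model predicts with accuracy above $1/2+o(1)$ on $\mathcal R$.*

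The jump already occurs at constant depth.

**Corollary 2.** *Fix a sufficiently large $T$, and let $d=n^{1/(3\cdot2^T)+o(1)}$. Then almost all graphs in $\mathcal R$ lie in $n^{O(1)}$ atoms of $\mathcal C_T$, while $\mathcal C_{T+1}$ identifies almost all of them.*

One round of 3-WL, in its folklore form, appends to the color of $(u,v)$ the multiset over $w$ of the color pairs of $(u,w)$ and $(w,v)$.

**Corollary 3.** *The atom bound of Theorem 1 and the identification in Theorem 2 hold for the color histogram after $T$ rounds of 3-WL, with $2^T$ in place of $2^{T+1}$.*

So the equivariant linear maps of Ring-GNN are worth exactly one round.

## 5 Limitation of Power Graphs on CSL Graphs

The CSL graph $G_{n,k}$ is the Cayley graph of $\mathbb Z_n$ with generators $\pm1,\pm k$, where $k\ne0,\pm1$. Let $n$ be prime. By Turner's theorem [14], $G_{n,k}\simeq G_{n,k'}$ if and only if $k'=\pm k^{\pm1}$, and also if and only if the two graphs are cospectral. Ring-GNN computes the traces of the powers of $A$, so with enough layers it classifies these graphs perfectly.

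The spectral GNN (sGNN) of [1] starts from the signal $\mathbf 1$. It alternates pointwise maps with multiplication by $I$, the degree matrix and the power graphs $\min(A^{2^j},1)$. We allow all $j$, all depths and all widths.

Let $\mathrm{acc}(n)$ be the number of sGNN atoms among the graphs $G_{n,k}$, divided by the number of their isomorphism classes. This is the best accuracy on a uniformly random class.

**Theorem 4.** *As $n\to\infty$ through the primes, $\mathrm{acc}(n)\le6/\pi^2+o(1)$. Along primes $n=(1+o(1))4^j$, we have $\mathrm{acc}(n)\to3/\pi^2$.*

For many $k$ only one power graph is informative, and its degree is determined by a product of two integers of size $O(\sqrt n)$. There are only $o(n)$ such products. The proof is in Appendix D. It concerns the operators as defined in [1], without added self-loops.

## 6 Conclusions

On typical regular graphs of degree up to a small power of $n$, Ring-GNN passes from almost no information to complete information at depth $\log_2L-1$. Extra width or other activations cannot move this threshold.

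We have not determined the exact depth when $L$ is within a factor $1\pm\varepsilon$ of a power of two. For $L<L_0$ we prove only the lower bound. Theorem 2 concerns the existence of weights and says nothing about training.

## A Proof of Theorem 1

We show that typical graphs have no small dense subgraphs, and that shallow networks count only subgraphs built in short steps.

### A.1 Dense subgraphs are absent

**Lemma 1.** *Fix $c\ge2$ and let $L\ge2$. Almost all graphs in $\mathcal R$ have no connected subgraph with cycle rank at least $c$ and at most $(c-3/2)L$ edges.*

*Proof.* We use a standard switching. Let $G\in\mathcal R$ be uniform, let $F$ be a set of edges, and let $xy\notin F$. Suppose $G$ contains $F$ and $xy$. Choose an oriented edge $zz'\notin F$ with $z$ outside the closed neighborhood of $x$ and $z'$ outside that of $y$. There are at least $nd-2|F|-2d(d+1)$ choices.

Replacing $xy,zz'$ by $xz,yz'$ gives a graph in $\mathcal R$ that contains $F$. Each graph arises in at most $(d-\deg_Fx)(d-\deg_Fy)$ ways. Hence
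$$\Pr(xy\in G\mid F\subseteq G)\le\frac{(d-\deg_Fx)(d-\deg_Fy)}{nd-2|F|-2d(d+1)}.$$

Let $H$ have $v$ nodes, $e=O(L)$ edges and minimum degree at least two. Apply this bound edge by edge. A node of degree $i\ge2$ contributes at most $dq^{i-1}\le(dq)^{i/2}$ to the numerator. So the expected number of embeddings of $H$ is at most
$$(1+o(1))\,n^{v-e}q^e.\tag{1}$$

A subgraph as in the statement contains a connected leafless one of cycle rank exactly $c$. This is a subdivision of one of boundedly many multigraphs, so there are $L^{O(1)}$ possible isomorphism types. For each, (1) is $O(n^{-1/2})$. ∎

### A.2 What a layer can count

**Definition 3.** An **$(r,R)$-pattern** is a graph $H$ with marked nodes $p,p'$, possibly equal, that has a chain of connected subgraphs $H_0\subseteq\dots\subseteq H_m=H$ such that:

- $H_0$ is a path from $p$ to $p'$ with at most $r$ edges;
- every leaf of every $H_i$ is marked;
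- each step adds at most $R$ edges.

Let $M_H(u,v)$ count the injective homomorphisms $H\to G$ that send $p$ to $u$ and $p'$ to $v$. All matrices below are functions of $G\in\mathcal R$.

Put $R^*=2^{T+1}$. Let $\mathcal K$ be the algebra of real functions on $\mathcal R$ generated by the total counts $\mathbf 1^\top M_H\mathbf 1$ of $(R^*,R^*)$-patterns. Taking spans with coefficients in $\mathcal K$, define:

- $\mathcal I(r,R)$, the span of the matrices $M_H$ of $(r,R)$-patterns;
- $\mathcal V(R)$, the span of the diagonals of the matrices $M_H$ of $(0,R)$-patterns;
- $\mathcal M(r,R)$, the span of $\mathcal I(r,R)$ and all $fh^\top$ with $f,h\in\mathcal V(R)$.

The one-node pattern gives $I\in\mathcal I(r,R)$ and $\mathbf 1\in\mathcal V(R)$. The matrix spaces are closed under transposition.

**Lemma 2.** *Let $1\le r\le R$, $X,Y\in\mathcal I(r,R)$ and $f\in\mathcal V(R)$.*

1. *$\mathcal V(R)$ and $\mathcal M(r,R)$ are closed under entrywise products, and $X\,\mathrm{diag}(f)\in\mathcal I(r,R)$.*
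2. *$X\mathbf 1\in\mathcal V(R+r)$.*
3. *$XY\in\mathcal I(2r,R+r)$.*

*Proof.* Classify pairs of embeddings of $H$ and $H'$ by which of their nodes coincide. This writes a product of embedding counts as a sum of embedding counts of unions $H\cup H'$.

For part 1, each mark of $H'$ coincides with a mark of $H$. Follow the chain of $H$, and then $H\cup H'_0,H\cup H'_1,\dots$. This is a valid chain because $H'_0$ has at most $r\le R$ edges. It handles entrywise products within $\mathcal I(r,R)$, products within $\mathcal V(R)$, and scaling by $f$. Closure of $\mathcal M(r,R)$ follows.

For parts 2 and 3, it suffices to treat a graph $H$ with marks $p,p'$ and a third node $w$ that is summed over. It has a chain of connected subgraphs containing these three nodes, such that:

- all leaves are among $p,p',w$;
- each step adds at most $R$ edges;
- $H_0$ has at most $2r$ edges and contains a path of length at most $r$ from $w$ to $p$.

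In part 2 we have $p=p'$, and $w$ is the former second mark. In part 3, $w$ is the shared mark and $H_0$ is the union of the two initial paths. We show by induction on the number of nodes that $M_H$ is a combination of counts of $(2r,R+r)$-patterns with the same marks.

Suppose $w\notin\{p,p'\}$ is a leaf of $H$, with neighbor $x$. Put $H^-=H-w$. Since $G$ is $d$-regular,
$$M_H=(d-\deg_{H^-}x)\,M_{H^-}-\sum_yM_{H^-+xy},$$
where $y$ ranges over the non-neighbors of $x$ in $H^-$ other than $x$. Every graph on the right has a chain as above, with $x$ in the role of $w$, so induction applies.

Otherwise, obtain $H_i^\circ$ from $H_i$ by repeatedly deleting leaves other than $p,p'$. This deletes at most a pendant path ending at $w$. That path lies on every path from $w$ to $p$, so it has at most $r$ edges. The graphs $H_i^\circ$ therefore increase to $H$ in steps of at most $R+r$ edges. Prepend a path from $p$ to $p'$ in $H_0^\circ$. The new first step adds at most $2r\le R+r$ edges, so $H$ is a $(2r,R+r)$-pattern. ∎

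### A.3 Counting the atoms

We claim that every channel of $A^{(t)}$ lies in $\mathcal M(2^t,2^{t+1})$. This holds for $t=0$. Assume it for some $t<T$, and put $r=2^t$.

By Lemma 2, the diagonals, row sums and column sums of the channels lie in $\mathcal V(3r)$. Their traces and total sums lie in $\mathcal K$. So the affine maps produce matrices in $\mathcal M(r,3r)$.

A product of two such matrices lies in $\mathcal M(2r,4r)$. This follows from Lemma 2, transposition, and the identities
$$X\,fh^\top=(X\,\mathrm{diag}(f)\mathbf 1)\,h^\top,\qquad (fh^\top)(f'h'^\top)=(h^\top f')\,fh'^\top .$$
Since $\mathcal R$ is finite, every entrywise function agrees with a polynomial on the values that occur. It therefore preserves each of these spaces. This proves the claim, and shows that every network output lies in $\mathcal K$.

Let $c=\lceil3/\varepsilon\rceil$, so that $(c+1)R^*\le(c-3/2)L$. Consider the graphs $G$ that satisfy Lemma 1 for this $c$, and let $H$ be an $(R^*,R^*)$-pattern that embeds in one of them.

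Each strict step in its chain raises the cycle rank, since attaching only trees would create an unmarked leaf. After $c$ strict steps we would have a subgraph forbidden by Lemma 1. So $H$ has at most $cR^*$ edges, and by Lemma 1 again its cycle rank is less than $c$.

Since $H$ has at most two leaves, it is a subdivision of one of $O_\varepsilon(1)$ multigraphs. This leaves $L^{O_\varepsilon(1)}$ isomorphism types. Each has at most $nd^{cR^*}\le n^{1+2c}$ embeddings, because $d\le q^2$. The generators of $\mathcal K$ therefore take at most $n^{L^C}$ joint values on these graphs. Graphs with the same values lie in the same atom. ∎

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 3

Set
$$\xi=\eta/100,\quad k=\lceil9/\eta\rceil,\quad c=\lceil2/\eta\rceil,\quad m=2ck,\quad L_0=10m/\xi,$$
and let $g=\lfloor\xi L\rfloor$ and $b=\lfloor(1-\eta)L\rfloor$. A cycle is *short* if its length is at most $g$. The letter $a$ ranges over the $k$ consecutive integers starting at $\lceil5\eta L\rceil$. Thus
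$$d\le n^\xi,\qquad q^a\ge n^{5\eta},\qquad dq^a\le n^{5\eta+\xi}.$$
A ball of radius $h$ has at most $3q^h$ nodes.

Call $G$ *typical* if:

- **(T1)** the conclusion of Lemma 1 holds for $2$ and for $c$;
- **(T2)** every cycle length in $(g-m,g]$ occurs, and at most $n^{0.1\eta}$ nodes lie on short cycles;
- **(T3)** every ball of radius $(1+\xi)L$ has at least $n/2$ nodes.

Almost all graphs are typical. For (T2), [15] shows that if $q^{2g-1}=o(n)$ and $3\le\ell\le g$, then the probability of having no $\ell$-cycle is $\exp(-q^\ell/2\ell)+o(1)$. The bound on the number of nodes follows from (1) and Markov's inequality.

For (T3), pass to a subsequence on which $d$ is constant or tends to infinity. In the first case, almost all graphs have diameter $(1+o(1))L$ [16]. In the second, since $d=o(\sqrt n)$, almost all graphs have nontrivial eigenvalues of modulus at most $\lambda=O(\sqrt d)$ [17]. Tanner's inequality gives $|N(S)|\ge\min(d^2|S|/2\lambda^2,\,n/2)$ for every set $S$. So balls reach size $n/2$ by radius $(1+o(1))L+1$.

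Fix an ordered pair $u\ne v$ and a length $\ell\in(g-m,g]$, and write $Z=Z_\ell$. Let $F_a$ be the set of edges with an endpoint at distance less than $a$ from $\{u,v\}$, or less than $b$ from $Z$. The *state* $s_a$ consists of $F_a$ and the set of all short cycles. Any graph in $\mathcal R$ that contains $F_a$ and has the same short cycles has the same state.

The state $s_a$ determines the earlier states and the vectors
$$\alpha=A^a(e_u-e_v),\qquad\beta=A^b\mathbf 1_Z .$$
Hence $s_{a+1}$ determines
$$\Delta_a=\alpha^\top A\beta=(e_u-e_v)^\top A^{a+b+1}\mathbf 1_Z .$$
It also determines the event $P_a$ that the following three conditions hold:

1. At most $n^{0.1\eta}$ nodes lie on short cycles.
2. At least $n^{4.9\eta}$ nodes $y$ satisfy $\mathrm{dist}(y,u)=a+1<\mathrm{dist}(y,v)$ and $\mathrm{dist}(y,Z)>b$.
3. At least $n^{1-1.1\eta}$ nodes at distance $b$ from $Z$ meet an edge outside $F_a$.

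The theorem follows from two lemmas, valid for large $n$.

**Lemma 3.** *In a typical graph, every pair of distinct nodes has an ordering $(u,v)$ and a length $\ell\in(g-m,g]$ for which all $k$ events $P_a$ hold.*

**Lemma 4.** $\Pr(P_a\text{ and }\Delta_a=0\mid s_a)\le n^{-\eta/3}$.

By successive conditioning, the probability that $P_a$ holds and $\Delta_a=0$ for all $a$ is at most $n^{-k\eta/3}\le n^{-3}$. Take a union bound over the at most $mn^2$ triples $(u,v,\ell)$, and apply Lemma 3. Since $L\le a+b+1\le(1+5\eta)L$, Theorem 3 follows. ∎

#### B.1.1 Proof of Lemma 3

Condition 1 is part of (T2).

For condition 2, let $h\le6\eta L$ be the largest value of $a+1$. Take the subgraph induced on the nodes within distance $h$ of $\{u,v\}$, and let $H$ be the component of $u$. It has radius at most $3h+1$. If it had two edges outside a breadth-first tree, it would contain a connected subgraph of cycle rank two with at most $4(3h+1)+2\le L/2$ edges. By (T1), $H$ has cycle rank at most one.

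Repeatedly delete the leaves of $H$ other than $u,v$. The remaining graph has average degree at most two, and all its nodes other than $u,v$ have degree at least two. So one of $u,v$ belongs to it and has degree at most $2<d$ there. Call that node $u$.

A deleted tree then hangs from $u$. For each $a$, it contains $q^a$ nodes $y$ with $\mathrm{dist}(y,u)=a+1<\mathrm{dist}(y,v)$. Call this set $Y_a$.

By (T1), short cycles are pairwise disjoint. No node is within distance $b$ of $c$ of them, because this would give a connected subgraph of cycle rank at least $c$ with at most $c(b+g)\le(c-3/2)L$ edges. So, for each $a$, fewer than $2c$ of the sets $Z_\ell$ are within distance $b$ of more than half of $Y_a$. There are $m=2ck$ lengths, so one of them avoids this for every $a$. It satisfies condition 2.

For condition 3, let $S_i$ be the set of nodes at distance $i$ from $Z\ne\emptyset$. By (T3), some $i\le(1+\xi)L$ has $|S_i|\ge n^{1-\xi}$. At most $3q^{b+1}|Z|\le n^{1-0.8\eta}$ nodes lie within distance $b+1$ of $Z$, so $i>b+1$. Since $|S_{j+1}|\le q|S_j|$ for $j\ge1$, we get $|S_{b+1}|\ge n^{1-\eta-2\xi}$.

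At least half of $S_{b+1}$ is farther than $a$ from $\{u,v\}$. Each such node is joined to $S_b$ by an edge outside $F_a$. These edges meet at least $n^{1-\eta-2\xi}/2d\ge n^{1-1.1\eta}$ nodes of $S_b$. ∎

#### B.1.2 Proof of Lemma 4

Fix a state $s_a$ that is compatible with $P_a$, and let $G$ be uniform among the graphs with this state. A *free arc* is an oriented edge outside $F_a$. The number of free arcs with a given tail does not depend on $G$.

Let $M=\lceil n^{2\eta}\rceil$. Independently for each $i\le M$, choose:

- a uniform free arc $(x_i,y_i)$ whose tail is within distance $a$ of $u$;
- a uniform free arc $(z_i,w_i)$.

The *configuration* consisting of $G$ and these arcs is uniformly distributed over all configurations. Call an index $i$ *useful* if
$$\alpha_{x_i}>0,\qquad\alpha_{y_i}=\alpha_{z_i}=\alpha_{w_i}=0,\qquad\beta_{y_i}=0<\beta_{w_i}.$$
Call the configuration *clean* if the $2M$ edges are at pairwise distance greater than $g$, none meets a short cycle, and at least $n^{0.7\eta}$ indices are useful.

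**Clean configurations are likely.** Suppose $G$ satisfies $P_a$. Each node $y$ in condition 2 is the head of a free arc $(x,y)$ with $\mathrm{dist}(x,u)=a$, $\alpha_x>0$ and $\alpha_y=\beta_y=0$. So every sampled arc is uniform on a set of at least $n^{4.9\eta}$ arcs. At most $n^{0.2\eta}$ arcs meet a short cycle or lie within distance $g$ of a given edge. The first two requirements therefore fail with probability $O(M^2n^{-4.7\eta})=o(1)$.

The arc $(x_i,y_i)$ is of the kind just described with probability at least $n^{4.9\eta}/(3dq^a)\ge n^{-0.12\eta}$. At most $12dq^a$ arcs meet the support of $\alpha$. By condition 3, the arc $(z_i,w_i)$ avoids that support and has $\beta_{w_i}>0$ with probability at least $n^{-1.12\eta}$.

The number of useful indices is thus binomial with mean at least $n^{0.76\eta}$. So the configuration is clean with probability at least $1/2$.

**Clean configurations can be switched.** To *flip* index $i$, replace the arcs $(x_i,y_i),(z_i,w_i)$ by $(x_i,w_i),(z_i,y_i)$, both in the graph and in the sample. Flipping any set of indices in a clean configuration gives a simple $d$-regular graph that contains $F_a$ and all the old short cycles.

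It has no new short cycle. The new edges form a matching, so deleting them from such a cycle would leave paths of length less than $g$ between distinct endpoints of removed edges. By the distance requirement, each path would join the two ends of one removed edge. That edge would then lie on a short cycle of $G$, a contradiction. Hence every flipped configuration has the same state.

**Anti-concentration.** Declare two configurations equivalent if they have the same $x_i$, $z_i$ and $\{y_i,w_i\}$ for all $i$, and the same graph after the sampled edges are deleted. A class has at most $2^M$ members. A class with a clean member therefore consists exactly of its $2^M$ flips.

On such a class $\alpha$ and $\beta$ are fixed, so $\Delta_a=\alpha^\top A\beta$ is an affine function of the flip bits. Each useful index has coefficient $\alpha_{x_i}\beta_{w_i}\ne0$. By the Erdős–Littlewood–Offord inequality [18], an affine function with $K$ nonzero coefficients vanishes on at most a $K^{-1/2}$ fraction of the cube. Therefore
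$$\tfrac12\Pr(P_a,\ \Delta_a=0)\le\Pr(\text{clean},\ \Delta_a=0)\le n^{-0.35\eta}.\qquad∎$$

### B.2 Proof of Theorem 2

Apply Theorem 3 with $\eta=\varepsilon/200$. Let $G$ be a typical graph that satisfies its conclusion, and let $G'$ lie in the same atom of $\mathcal C_T$. A network can output $\sum_u|\deg u-d|$, so $G'\in\mathcal R$.

We build one network layer by layer. A matrix is *available at time $t$* if, throughout $\mathcal R$, it equals a fixed equivariant affine function of $A^{(t)}$. A vector $f$ is available if $\mathrm{diag}(f)$ is.

Take $k_1=k_2=1$ and use one branch in each channel. If $X,Y$ are available at time $t$, then $\sigma(X)$, $\sigma(XY)$ and $X=\sigma(X)-\sigma(-X)$ can be made available at time $t+1$. In particular, $A^i$ is available at time $t$ for $i\le2^t$.

**Marking the short cycles.** Let $\tau_i$ be the number of closed walks of length $i$ at a node of the $d$-regular tree. Then $(A^i)_{ww}\ge\tau_i$. The least $i$ with strict inequality is
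$$\gamma(w)=\min_C\big(|C|+2\,\mathrm{dist}(w,C)\big),$$
where $C$ ranges over the cycles. The indicator of $\gamma(w)\le\ell$ is $\min\big(1,\sum_{i\le\ell}((A^i)_{ww}-\tau_i)\big)$. So for $\ell\le g$, the indicator $\chi_\ell$ of $\gamma=\ell$ is available at time $\lceil\log_2g\rceil+1$.

Two layers later, at time $t_0=\lceil\log_2g\rceil+3$, we have the integer vector
$$f_\ell=\sigma\big(A\chi_\ell-d(\mathbf 1-\chi_\ell)\big).$$
By (T1), the $g$-neighborhood of a short cycle of $G$ is that cycle with trees attached. So two adjacent nodes both have $\gamma=\ell$ exactly when their edge lies on an $\ell$-cycle. Thus $f_\ell=2\cdot\mathbf 1_{Z_\ell}$ on $G$.

**Propagating the marks.** Suppose a nonnegative integer vector $f$ is available at time $t$, and let $0\le i,i'\le2^t$. For all scalars $\lambda,\mu,\theta$,
$$\big(\lambda A^i+\mu\mathbf 1f^\top-\theta d^{-i'}J\big)A^{i'}=\lambda A^{i+i'}+\mu\mathbf 1(A^{i'}f)^\top-\theta J .$$
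Write $x=(A^{i+i'})_{uv}$ and $y=(A^{i'}f)(v)$. One layer therefore gives the matrices with entries $\sigma(x-\theta)$, $\sigma(y-\theta)$ and $\sigma(x+y-\theta)$.

On a finite range of integers, the square function is a linear combination of shifted ReLUs. So the matrix with entries $xy=\frac12((x+y)^2-x^2-y^2)$ is available at time $t+1$. Its vector of row sums is $A^{i+2i'}f$. Hence $A^jf$ is available at time $t+1$ for every $j\le3\cdot2^t$.

At time $T-1$ we thus have $A^jf_\ell$ for all $j\le3(2^{T-1}-2^{t_0})$. Put $s=\min(2^{T-1},\lceil L\rceil)$. Since $3\cdot2^{t_0}\le\eta L$ and $2^{T+1}\ge(1+\varepsilon)L$, these vectors include $A^{j-s}f_\ell$ for all $j\in[L,(1+5\eta)L]$. Only exponents up to $2L$ are needed, so the integer ranges and the width are $n^{O(1)}$.

**Reading off the graph.** Let $\varphi$ be a combination of these vectors $A^{j-s}f_\ell$ whose coefficients are distinct powers of a sufficiently large integer. Put $\psi=A^s\varphi$. By Theorem 3, $\psi$ is injective on the nodes of $G$.

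Let the integer $K$ exceed all entries of $A^{2s}$ and $\psi$ throughout $\mathcal R$. The last layer forms
$$Y=(A^s+K\mathbf 1\varphi^\top)(A^s+K^2\varphi\mathbf 1^\top)=A^{2s}+K\mathbf 1\psi^\top+K^2\psi\mathbf 1^\top+K^3\|\varphi\|^2J$$
and sets $A^{(T)}=\sigma(Y)-\sigma(\theta J+A/2)$, where $\theta\ge0$. The output is
$$\sum_{u,v}\sigma(Y_{uv}-A_{uv}/2-\theta).$$

As $\theta$ varies, these outputs determine the multiset of positive numbers among the $Y_{uv}-A_{uv}/2$. On $G$ all $n^2$ numbers are positive, so $G'$ has the same multiset. The fractional part of each number gives $A_{uv}$, and the base-$K$ digits of $Y_{uv}$ give $\psi(u)$ and $\psi(v)$.

So $G$ and $G'$ have the same multiset of triples $(\psi(u),\psi(v),A_{uv})$. Since $\psi$ is injective on $G$, matching its values is an isomorphism. ∎

## C Proofs of the Corollaries

**Corollary 1.** Finitely many members of $\mathcal C_T$ separate all its atoms, and an MLP can interpolate any values on finitely many points. This gives the first statement.

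For the second, split the isomorphism classes in each atom into two groups whose numbers of graphs differ by at most $n!$, and label the groups $\pm1$. By Theorem 1, every predictor that is constant on atoms has accuracy at most $1/2+o(1)+n^{L^C}n!/|\mathcal R|$. Here $d\le n^{1/4}+1$, so $|\mathcal R|=(n/d)^{dn/2}e^{O(dn)}$ by [19]. The last term is therefore $o(1)$. ∎

**Corollary 2.** We have $L\to3\cdot2^T$. Apply Theorem 1 at depth $T$ and Theorem 2 at depth $T+1$, both with $\varepsilon=1/4$. ∎

**Corollary 3.** The indicator matrices of the colors after round $t+1$ are entrywise functions of those after round $t$ and their pairwise products. By Lemma 2 and the identities in Appendix A.3, the indicators after round $t$ lie in $\mathcal M(2^t,2^t)$. The count of atoms then applies with $R^*=2^T$.

For the upper bound, the color of $(u,v)$ after round $t$ determines $(A^i)_{uv}$ for $i\le2^t$. If it also determines $f(u)$ and $f(v)$, then one round later it determines $A^if$ at both nodes. It determines $f_\ell$ at both nodes after round $t_0$. So after round $T$ it determines $A^jf_\ell$ at both nodes for all $j\le2^T-2^{t_0}$. By Theorem 3, the histogram identifies almost every graph in $\mathcal R$. ∎

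## D Proof of Theorem 4

### D.1 Degrees of power graphs

All sGNN operators on $G_{n,k}$ have constant row sums, so all hidden signals are constant vectors. The outputs are determined by the degrees of the power graphs, and each degree can be output.

The steps $\pm1,\pm k$ are the four numbers $\frac12(\pm(1+k)\pm(1-k))$. Hence $\min(A^{2^j},1)$ has row sum $N(2^j+1)$, where
$$N(s)=\big|\{x+\kappa y\bmod n:\ 0\le x,y<s\}\big|,\qquad\kappa=\frac{1-k}{1+k}.$$
The parameter $\kappa$ ranges over $\mathbb Z_n\setminus\{0,\pm1\}$. The isomorphism classes are the sets $\{\pm\kappa^{\pm1}\}$, and all but at most one have four elements.

Let $\Lambda=\{(x,y)\in\mathbb Z^2:x+\kappa y\equiv0 \pmod n\}$, a lattice of determinant $n$. We use the supremum norm, and write $\mu$ for the least norm of a nonzero vector of $\Lambda$.

**Lemma 5.** *Let $B$ be the set of nonzero vectors of $\Lambda$ with norm less than $s$.*

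1. *If $B$ is empty, then $N(s)=s^2$.*
2. *If $B$ spans a line and $(x,y)$ is its shortest vector, then $N(s)=s^2-(s-|x|)(s-|y|)$.*
3. *Otherwise, $N(s)=n-xy$ for some integers $0\le x,y<s$.*

*Moreover, if $s^2\ge2n$ and $N(s)<n$, then $\mu\le n/s$.*

*Proof.* Part 1 is immediate. In part 2, each coset meets the box $[0,s)^2$ in a progression of step $(x,y)$, and we subtract the number of consecutive pairs.

In part 3, an independent pair in $B$ with least absolute determinant is a basis. If, after sign changes, both vectors lie in one open quadrant, replace the one of larger $\ell_1$-norm by their difference. This stays in $B$. Repeating, we reach a basis
$$\mathbf a=(a_1,a_2),\qquad\mathbf b=(-b_1,b_2),\qquad0\le a_i,b_i<s .$$
Then $n=a_1b_2+a_2b_1$. Put $W=a_1+b_1$ and $H=a_2+b_2$.

The number $n-N(s)$ is the area of the set $U$ of points of the basis parallelogram that are farther than $s/2$ from $\Lambda$. We claim that $U$ is the possibly empty rectangle
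$$Q=(-b_1+s/2,\ a_1-s/2)\times(s/2,\ H-s/2).$$

No point $i\mathbf a+j\mathbf b$ lies in $(-b_1,a_1)\times(0,H)$, as one sees by separating the cases $i\le0$, $i\ge1$ and $j\le0$, $j\ge1$. So every point of $Q$ is farther than $s/2$ from $\Lambda$. In particular, $Q$ avoids the sides of the parallelogram. If $Q$ is nonempty it contains the center, so $Q\subseteq U$.

Conversely, let $z$ be a point of the parallelogram with $z_2\le s/2$. If $|z_1|\le s/2$, then $z$ is within $s/2$ of the origin. If $z_1>s/2$, the coefficient of $\mathbf a$ in $z$ exceeds $1/2$. Then $z_2\ge a_2/2$, and $z$ is within $s/2$ of $\mathbf a$. If $z_1<-s/2$, the same argument applies to $\mathbf b$. Quarter turns give the other three sides of $Q$. Thus $U=Q$, and
$$N(s)=n-(W-s)_+(H-s)_+ .$$

Finally, suppose $s^2\ge2n$ and $N(s)<n$. If $B$ does not span the plane, Minkowski's second theorem gives $\mu s\le n$. Otherwise $W,H>s$. The identity
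$$2n=WH+(a_1-b_1)(b_2-a_2)$$
shows that $a_1-b_1$ and $a_2-b_2$ have the same sign, say positive. Then $n\ge b_1H$ and $n\ge b_2W$, so $\mathbf b$ has norm at most $n/s$. ∎

### D.2 Counting the atoms

Since $n$ is prime, a shortest vector of $\Lambda$ has coprime coordinates and determines $\kappa$. Coprime pairs have density $6/\pi^2$. Counting them up to sign shows that, for $t=O(\sqrt n)$, the fraction of parameters with $\mu\le t$ is at most
$$\frac{12t^2}{\pi^2n}+o(1).\tag{2}$$
Equality holds when $2t^2<n$, because $\Lambda$ then cannot contain two independent vectors of norm at most $t$.

Let $s_-<s_0<s_+$ be consecutive numbers of the form $2^j+1$ with $s_0^2\le2n<s_+^2$. Put
$$t=\max(s_-,\,n/s_+)\le(1+o(1))\sqrt{n/2}.$$
If $\mu>t$, Lemma 5 gives $N(s)=s^2$ for $s\le s_-$ and $N(s)=n$ for $s\ge s_+$. The atom is then determined by $N(s_0)$, which equals $s_0^2-xy$ or $n-xy$ for some integers $0\le x,y\le s_0$.

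By Erdős's multiplication table theorem [20], there are only $o(s_0^2)=o(n)$ such products. So these graphs form $o(n)$ atoms. By (2), the remaining classes make up a fraction of at most $6/\pi^2+o(1)$. This proves the first statement.

Now let $n=(1+o(1))4^j$. Then $s_0\sim\sqrt n$ and $t\sim\sqrt n/2$, so the same argument gives $\mathrm{acc}(n)\le3/\pi^2+o(1)$.

For the reverse inequality, fix a small $\delta>0$ and suppose $\mu\le(1/2-\delta)\sqrt n$. Then $\mu<s_-$ and $2\mu s_0<n$, so part 2 of Lemma 5 applies at both $s_-$ and $s_0$. The two degrees determine $|x|+|y|$ and $|xy|$ for the shortest vector $(x,y)$. They therefore determine the class $\{\pm\kappa^{\pm1}\}$.

These classes lie in distinct atoms, and by the equality case of (2) their fraction tends to $12(1/2-\delta)^2/\pi^2$. Letting $\delta\to0$ completes the proof. ∎
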